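# Elementary Convergence Proofs for Data-Driven Inference of Passivity and Conic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch, Montenbruck and Allgöwer determine the shortage of passivity and the minimal cone of an unknown discrete time linear system, over a finite horizon, by a gradient flow and a saddle point flow. We prove each of their two main convergence theorems from one scalar differential inequality. For systems with nonzero feedthrough, the gradient flow yields the shortage of passivity from almost every initial input. Our proof uses neither Morse–Bott theory nor invariant manifolds, and it removes the assumption that the extremal eigenvalue is simple. The optimal equilibrium of the saddle point flow is locally exponentially stable if the associated eigenvalue is simple, or double with a nonzero coupling term. Our proof treats both cases together without locating any eigenvalue of the Jacobian. Without this assumption, the set of optimal equilibria is still locally asymptotically stable.

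## I. Introduction

Feedback theorems certify a closed loop from little information about the plant, such as a gain, a passivity index or a conic sector. When no model is at hand, these quantities can be sought directly in experiments. In [1], each is written as the optimal value of a Rayleigh quotient whose gradient can be measured. The justification of this approach rests on two convergence results: almost global convergence of a gradient flow for the shortage of passivity [1, Thm. 2], and local exponential stability of a saddle point flow for the minimal cone [1, Thm. 4]. We reprove both at full strength.

For the first result, [1] verifies the Morse–Bott property, classifies the critical points and applies a convergence theorem from [2]. It must then be shown that only a negligible set of inputs is attracted to the non-minimal critical points. In [1] this set is identified with the critical points themselves, but it can be larger (Sec. IV-A). The established way to control it is the center-stable manifold theorem, as in [3], [4]. The recent work [5] dispenses with smoothness of the manifold, but still constructs invariant graphs by the graph transform.

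For the second result, [1] studies the spectrum of the Jacobian. A double eigenvalue is handled separately, by the Ky Fan inequality, an inertia theorem of Ostrowski and Schneider, and a rank computation. The eigenvector criterion in [6, Thm. 2.1] shortens this spectral analysis considerably. Both routes finish with the theorem on stability by linearization.

We instead differentiate one explicit function along each nonlinear flow:

1. For passivity, we take an indefinite quadratic form in the difference of two solutions. It shows that the inputs trapped near a non-minimal eigenspace form a null set.
2. For conic relations, we take the optimality gap plus half the squared speed. This is a Lyapunov function for every multiplicity.

Both devices have a history. The first is a Chetaev-type argument, known as the cone condition in the theory of inertial manifolds [7], [8], and we pass from the local to the global statement as in [3]. The second is a mixed potential in the sense of Brayton and Moser [9]. Such potentials are related to primal-dual dynamics in [10], and a Lyapunov function of this type is used for gradient descent-ascent in [11]. Our contribution is to show that, for the flows of [1], these devices reduce to short identities that give complete proofs.

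### A. Outline

Sec. II recalls the setting and proves the two theorems, using only basic facts on differential equations and Lebesgue measure. Sec. III extends the conic result to arbitrary multiplicities. Sec. IV gives two examples, and Sec. V concludes. The discrete iterations of [1] are not considered here.

## II. Convergence Analysis for Discrete Time LTI Systems

Over a horizon of $n$ steps, a causal linear time-invariant (LTI) system starting at rest acts as $y=Gu$. Here $G\in\mathbb R^{n\times n}$ is the lower triangular Toeplitz matrix of the impulse response $g_0,\dots,g_{n-1}$. We write
$$M=\tfrac12(G+G^\top),\qquad B=G^\top G .$$
The Toeplitz structure plays no role in the proofs. The unit sphere is denoted by $S^{n-1}$, and a dot denotes the derivative with respect to the flow time $\tau$.

### A. $\mathcal L^2$-Gain

The squared gain $\gamma^2$ is the maximum of $\rho_1(u)=u^\top Bu$ on $S^{n-1}$. This case is classical [2]. The flow $\dot u=2(B-\rho_1(u)I)u$ has the solution
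$$u(\tau)=\frac{e^{2B\tau}u(0)}{\|e^{2B\tau}u(0)\|},$$
so $\rho_1\to\gamma^2$ unless $u(0)$ is orthogonal to the top eigenspace of $B$. For the next two flows we have to argue without a solution formula.

### B. Passivity

In this subsection we assume $g_0\ne0$, as in [1], so that $B$ is positive definite. The shortage of passivity $s$ is given by
$$-s=\min_{u\neq0}\rho_2(u),\qquad \rho_2(u)=\frac{u^\top Mu}{u^\top Bu}.$$
This minimum is the smallest generalized eigenvalue $\lambda_n$ of the pair $(M,B)$. Let $v_n$ be a corresponding unit eigenvector. The gradient flow reads
$$\dot u=-\nabla\rho_2(u)=\frac{2}{u^\top Bu}\,K_uu,\qquad K_u=\rho_2(u)B-M. \tag{1}$$

Since $u^\top K_uu=0$, the norm of $u$ is conserved, and we may work in the compact invariant shell $X=\{u:1\le\|u\|\le2\}$. On $X$, the factor $2/(u^\top Bu)$ lies between two positive constants, so dropping it only reparametrizes time. We therefore study
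$$\dot u=K_uu. \tag{2}$$
Its flow $\Phi_\tau$ is smooth on $\mathbb R^n\setminus\{0\}$, is defined for all real $\tau$, and commutes with scaling.

We first show that few solutions remain near a non-minimal eigenspace.

**Lemma 1.** *Let $\mu>\lambda_n$ be a generalized eigenvalue of $(M,B)$. Then $E_\mu=X\cap\ker(\mu B-M)$ has a closed neighborhood $U$ in $X$ such that*
$$Z=\{u\in X:\ \Phi_\tau(u)\in U\text{ for all }\tau\ge0\}$$
*has Lebesgue measure zero.*

*Proof.* Put $K=\mu B-M$. Then $v_n^\top Kv_n=(\mu-\lambda_n)v_n^\top Bv_n>0$. Fix a small $a>0$ such that $L=K-aI$ is invertible and $v_n^\top Lv_n>0$.

For $u,w\in X$ and $d=u-w$, the relation $u^\top K_uu=0$ gives
$$(\rho_2(u)-\rho_2(w))\,w^\top Bw=w^\top K_uw=-(u+w)^\top K_ud .$$
Hence $K_uu-K_ww=K_ud+(\rho_2(u)-\rho_2(w))Bw=Fd$, where
$$F=F(u,w)=K_u-\frac{Bw\,(u+w)^\top K_u}{w^\top Bw}.$$
The matrix $F$ is uniformly continuous on $X\times X$ and equals $K$ on $E_\mu\times E_\mu$. We can thus choose $U$ such that $\|F-K\|\le1/\|L^{-1}\|$ on $U\times U$. There, $\|(F-K)d\|\le\|Ld\|$.

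The difference $d$ of two solutions starting in $Z$ satisfies $\dot d=ad+Ld+(F-K)d$. For $q=d^\top Ld$ we obtain
$$\dot q=2aq+2\|Ld\|^2+2(Ld)^\top(F-K)d\ \ge\ 2aq . \tag{3}$$
Thus $q(\tau)\ge e^{2a\tau}q(0)$, and since $q$ is bounded, $q(0)\le0$.

As $v_n^\top Lv_n>0$, no two distinct points of $Z$ differ by a multiple of $v_n$. The compact sets $Z+v_n/k$, $k=1,2,\dots$, are therefore pairwise disjoint. They have equal measure and lie in a bounded set, so this measure is zero. ∎

The following theorem contains [1, Thm. 2], where $\lambda_n$ is assumed to be simple.

**Theorem 1.** *Let $g_0\neq0$. Then $\rho_2(u(\tau))\to-s$ along (1) for all $u(0)\in S^{n-1}$ outside a closed, nowhere dense set of surface measure zero. If $\lambda_n$ is simple, these solutions converge to $v_n$ or $-v_n$.*

*Proof.* Along (2), $\dot\rho_2=-2\|K_uu\|^2/(u^\top Bu)$, so $\rho_2$ decreases to a limit $\mu$. The $\omega$-limit set of a solution in $X$ is nonempty and invariant, and $\rho_2=\mu$ on it. On this set we thus have $\dot\rho_2=0$, that is, $(\mu B-M)u=0$. Hence $\mu$ is one of the finitely many generalized eigenvalues, and the solution approaches $E_\mu$.

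If $\mu>\lambda_n$, the solution eventually stays in the set $U$ of Lemma 1, so $u(0)\in\bigcup_{k\in\mathbb N}\Phi_{-k}(Z)$. This union is null, because smooth maps preserve null sets. The initial conditions with $\mu>\lambda_n$ therefore form a null subset of $X$. Since $\mu$ depends only on the direction of $u(0)$, they also form a null subset of $S^{n-1}$.

We have $\mu=\lambda_n$ exactly when, at some time, $\rho_2$ lies below every generalized eigenvalue greater than $\lambda_n$. This is an open condition on $u(0)$. The exceptional set is thus closed and, being null, nowhere dense. If $\lambda_n$ is simple, every other solution on $S^{n-1}$ approaches $\{v_n,-v_n\}$ and so converges to one of these two points. ∎

The argument treats each eigenspace as a whole. It does not need convergence of solutions to single points, a classification of critical points, or the existence of an invariant graph.

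### C. Conic Relations

Now let $G$ be arbitrary. For $(c,u)\in\mathbb R\times S^{n-1}$, put
$$A(c)=B-2cM+c^2I,\qquad \rho_3(c,u)=u^\top A(c)u=\|Gu-cu\|^2 .$$
The smallest cone containing the input-output relation has a center $c^\star$ and a radius $r_{\min}$ with
$$r_{\min}^2=\min_c\lambda_{\max}(A(c))=\lambda_{\max}(A(c^\star)).$$
Gradient descent in $c$ and ascent in $u$ give the saddle point flow
$$\dot c=2(u^\top Mu-c),\qquad \dot u=2(A(c)-\rho_3I)u \tag{4}$$
on $\mathbb R\times S^{n-1}$. Note that $u^\top\dot u=0$.

Let $D=r_{\min}^2I-A(c^\star)\succeq0$. The equilibrium considered in [1] is a point $(c^\star,u^\star)$ with
$$\|u^\star\|=1,\qquad Du^\star=0,\qquad u^{\star\top}Mu^\star=c^\star . \tag{5}$$
Such a point always exists (Sec. III-A). The hypothesis of [1, Thm. 4] is the following.

**Assumption 1.** *Either the eigenvalue $r_{\min}^2$ of $A(c^\star)$ is simple, or it is double and its unit eigenvector $v\perp u^\star$ satisfies $u^{\star\top}(G+G^\top)v\ne0$.*

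In both cases, this says that
$$w\perp u^\star,\quad Dw=0,\quad u^{\star\top}Mw=0\quad\Longrightarrow\quad w=0. \tag{6}$$

Reading $\dot c$ and $\dot u$ as the functions of $(c,u)$ given in (4), we define
$$W=\dot c^2+\|\dot u\|^2,\qquad V=r_{\min}^2-\rho_3+\tfrac12W .$$
The next lemma does not use Assumption 1.

**Lemma 2.** *On all of $\mathbb R\times S^{n-1}$ we have $V\ge W/4$ and, along (4),*
$$\dot V=-W+2\dot u^\top(A(c)-\rho_3I)\dot u . \tag{7}$$

*Proof.* The quantity
$$\rho_3-\tfrac14\dot c^2=u^\top Bu-(u^\top Mu)^2 \tag{8}$$
does not depend on $c$. Evaluating it at $c=c^\star$ shows that it is at most $r_{\min}^2$. Hence $V\ge W/2-\dot c^2/4\ge W/4$.

Differentiating (4) and using $u^\top\dot u=0$ gives
$$\begin{aligned}
\dot c\,\ddot c&=4\dot c\,\dot u^\top Mu-2\dot c^2,\\
\dot u^\top\ddot u&=-4\dot c\,\dot u^\top Mu+2\dot u^\top(A(c)-\rho_3I)\dot u .
\end{aligned}$$
The sum of these two lines is $\dot W/2$. Subtracting $\dot\rho_3=\|\dot u\|^2-\dot c^2$ yields (7). ∎

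We can now prove [1, Thm. 4].

**Theorem 2.** *Under Assumption 1, the equilibrium $(c^\star,u^\star)$ of (4) is locally exponentially stable on $\mathbb R\times S^{n-1}$.*

*Proof.* We use the local coordinates $z=(x,w)$ defined by $c=c^\star+x$ and $u=\sqrt{1-\|w\|^2}\,u^\star+w$ with $w\perp u^\star$. Since $z=0$ is a critical point of $\rho_3$, we have $\rho_3=r_{\min}^2+O(\|z\|^2)$ and
$$A(c)-\rho_3I=-D-2x(M-c^\star I)+O(\|z\|^2). \tag{9}$$
With $b=2(M-c^\star I)u^\star$, it follows that
$$\dot c=2(b^\top w-x)+O(\|z\|^2),\qquad \dot u=-2(Dw+xb)+O(\|z\|^2).$$
If both linear terms vanish, then $x=b^\top w$ and
$$0=w^\top(Dw+xb)=w^\top Dw+(b^\top w)^2 .$$
Since $D\succeq0$ and $b^\top w=2u^{\star\top}Mw$, condition (6) gives $w=0$, and then $x=0$.

The linear part is thus injective, so $W$ is comparable to $\|z\|^2$ near $z=0$. By Lemma 2, there are $k_1,k_2>0$ such that, on a small ball,
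$$k_1\|z\|^2\le W/4\le V\le k_2\|z\|^2 .$$
By (9), we can shrink the ball so that $A(c)-\rho_3I\preceq\frac14I$ on it. Then (7) gives
$$\dot V\le-W/2\le-(2k_1/k_2)V .$$
Therefore
$$\|z(\tau)\|\le\sqrt{k_2/k_1}\;e^{-k_1\tau/k_2}\,\|z(0)\|$$
as long as the solution stays in the ball. For small $\|z(0)\|$, this estimate keeps it there for all $\tau\ge0$. ∎

The only property of the Jacobian that we used is injectivity. Identity (7) replaces both the spectral analysis and the passage from the linearized to the nonlinear system.

## III. Generalizations and Extensions

Lemma 2 remains useful when the Jacobian is singular and linearization is inconclusive. Let $\Sigma$ be the compact set of all points $(c^\star,u^\star)$ satisfying (5). We first check that $\Sigma$ is nonempty and then study its stability.

### A. Existence of the Optimal Equilibrium

The existence of $u^\star$ is the real version of a known fact [12], and we include the argument for completeness. The function $\lambda_{\max}(A(c))$ is continuous and coercive, so it has a minimizer $c^\star$. For $\varepsilon\ne0$, choose a unit vector $u_\varepsilon$ with $\rho_3(c^\star+\varepsilon,u_\varepsilon)\ge r_{\min}^2$, that is,
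$$u_\varepsilon^\top Du_\varepsilon+2\varepsilon\,(u_\varepsilon^\top Mu_\varepsilon-c^\star)\le\varepsilon^2 .$$
Limit points $u_\pm$ for $\varepsilon\to0^\pm$ lie in $\ker D$ and satisfy $u_+^\top Mu_+\le c^\star\le u_-^\top Mu_-$. The quadratic form of $M-c^\star I$ is thus not definite on $\ker D$, so it vanishes at a unit vector $u^\star\in\ker D$. This gives (5). Moreover, $\rho_3(c,u^\star)=r_{\min}^2+(c-c^\star)^2$, so $c^\star$ is unique.

### B. Arbitrary Multiplicity

**Proposition 1.** *For every $G$, the set $\Sigma$ is locally asymptotically stable under (4). In particular, $c\to c^\star$ and $\rho_3\to r_{\min}^2$ for all initial conditions sufficiently close to $\Sigma$.*

*Proof.* With $m=u^\top Mu$, evaluating (8) at $c^\star$ gives
$$V=u^\top Du+(m-c^\star)^2+(c-m)^2+\tfrac12\|\dot u\|^2 .$$
The sets $\Omega_\varepsilon=\{V\le\varepsilon\}$ are therefore compact neighborhoods of $\Sigma$ that shrink to $\Sigma$ as $\varepsilon\to0^+$. On $\Sigma$ we have $A(c)-\rho_3I=-D\preceq0$, so (7) gives $\dot V\le-W/2$ near $\Sigma$. For small $\varepsilon$, the set $\Omega_\varepsilon$ is thus positively invariant, which proves stability.

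For a solution in $\Omega_\varepsilon$, the function $V$ is constant on the $\omega$-limit set, so $W=0$ there. Each limit point is hence a critical point of $\rho_3$ with $0\le V=r_{\min}^2-\rho_3\le\varepsilon$. A polynomial on a nonsingular real algebraic set, here $\mathbb R\times S^{n-1}$, has only finitely many critical values [13, Cor. 2.8]. For small $\varepsilon$ this forces $V=0$, so all limit points lie in $\Sigma$. ∎

No rate of convergence is claimed in this generality.

## IV. Examples

Let $T$ denote the unit delay, that is, the matrix with ones on the first subdiagonal and zeros elsewhere.

### A. Exceptional inputs of a first-order system

Let $n\ge3$ and $g_k=2^{-k}$, so that $G^{-1}=I-\frac12T$. The generalized eigenvalues of $(M,B)$ are the eigenvalues of $G^{-\top}MG^{-1}=I-\frac14(T+T^\top)$. These are the distinct numbers $1-\frac12\cos\frac{j\pi}{n+1}$, $j=1,\dots,n$.

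Removing the $2(n-1)$ non-minimal unit eigenvectors from $S^{n-1}$ leaves a connected set. The minimizers $v_n$ and $-v_n$ are asymptotically stable under (1), so their basins are nonempty, open and disjoint. The two basins therefore cannot cover this connected set.

Hence the exceptional set in Theorem 1 contains inputs that are not eigenvectors, contrary to the last step of the proof of [1, Thm. 2]. The statement of that theorem is correct, as Theorem 1 shows.

### B. Conic relations of a delay

Let $G=T$ and $n\ge4$, and let $e_j$ denote the standard basis vectors. Then $\rho_3(c,e_1)=1+c^2$ and $A(0)=\operatorname{diag}(1,\dots,1,0)$. Thus $c^\star=0$ and $r_{\min}=1$, and the largest eigenvalue has multiplicity $n-1\ge3$.

Assumption 1 fails, and $\Sigma$ contains the circle of equilibria $(0,\,e_1\cos\theta+e_3\sin\theta)$. No single point of this circle is exponentially stable. By Proposition 1, solutions starting near it nevertheless recover the center and the radius of the minimal cone.

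## V. Conclusion

We derived the two main convergence theorems of [1] from inequality (3) and identity (7). For nonzero feedthrough, the first gives almost global convergence to the shortage of passivity, whatever the eigenvalue multiplicities. The second gives local exponential convergence to the minimal cone under Assumption 1, and local asymptotic stability of the set of optimal equilibria without it.
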